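\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fam}{\mathcal{F}}

\title{Knowing the Odds Barely Helps: Instance-Optimal Finite Automata for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with finitely many states cannot play a multi-armed bandit optimally. Liu and Halpern showed that, for every generic bandit, every probabilistic finite automaton (PFA) has positive long-run regret on some permutation of the arms. We ask how many states it takes to make this regret small. We answer the question up to a constant factor, for any number $K$ of arms and for \emph{each individual} generic bandit whose average arm pays at least a constant fraction of what the best arm pays. In particular, the least regret possible with $S$ states decays as $\exp(-\Theta(Sd/K))$, where $d$ is the difference between the log-odds of the two best arms. The lower bound applies to PFAs that are designed with full knowledge of the success probabilities, apart from their order. It is matched by a satisficing protocol that knows none of them. As the probabilities approach $1/2$, the constant in the exponent tends to $1$. Our lower bound extends to all generic bandits, and we show that its dependence on the quality of the weaker arms is tight up to logarithmic factors.
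\end{abstract}

\section{INTRODUCTION}

One way to explain why people fall short of optimal behavior is that they do as well as their memory allows. To assess such an explanation, we need to know how well a given amount of memory allows one to do. Moreover, we need to know this for the environment that the agent actually faces. A heuristic that is optimal in the worst case could still be far worse, in a familiar environment, than a rule adapted to that environment.

We study this issue for multi-armed bandits (MABs) with rewards in $\{0,1\}$, taking the agent to be a probabilistic finite automaton (PFA). Our starting point is a theorem of \citet{LH20}: for every PFA $M$ and every generic MAB $B$, there is a permutation of $B$ on which the long-run average regret of $M$ is at least some $\epsilon_{M,B}>0$. Since $M$ may depend on $B$, the theorem covers a gambler who has been told the odds of all the machines in the casino, but not which machine is which. It does not say how $\epsilon_{M,B}$ depends on the number $S$ of states, on the number $K$ of arms, or on the odds.

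For two arms, this has long been understood. The problem goes back to \citet{Robbins56}. Building on their work on hypothesis testing \citep{HC70}, \citet{CH70} solved it for automata. If the success probabilities are $\mu_1>\mu_2$, in random order, then the infimum of the long-run frequency of the worse arm is $1/(1+l^{S-1})$, where $l=\max\{\mu_1/\mu_2,(1-\mu_2)/(1-\mu_1)\}$. Their argument can be applied to the two best of $K$ arms, but the resulting exponent does not depend on $K$. Finite-memory testing has since been studied with several hypotheses \citep{Shubert74} and against an adversary \citep{MP26}; \citet{BOS23} survey the area. Work on bandits with bounded \emph{arm} memory \citep[e.g.,][]{CK20} allows unbounded counters, and so addresses a different question. We know of no earlier matching bounds for an arbitrary given list of $K$ success probabilities.

We prove such bounds. Let $\Delta_j$ be the gap between the success probabilities of the best arm and the $j$th best arm, and let $d_j$ be the gap between their log-odds. Suppose that the average arm pays at least a constant fraction of what the best arm pays. We show that, for all $\epsilon\le\Delta_2/4$, the number of states needed for regret $\epsilon$ on all permutations of $B$ is
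\[
\Theta\big(K(1+L)\big),\qquad\text{where $L$ solves }\ \sum_{j\ge2}\Delta_je^{-Ld_j}=\epsilon .
\]
The hidden constants depend only on the fraction. The upper bound is attained by a variant of Liu and Halpern's \emph{aspiration-level} protocol, which simply gives each arm a counter of its own. Thus, knowing the odds saves at most a constant factor in the number of states.

This is less obvious than it may seem. Giving every arm a counter looks wasteful, since only the top two arms may be hard to tell apart. Why not screen out the others cheaply, and then compare the two survivors using states that are shared among many pairs of arms? We show that this really works if the other arms pay very little. A lower bound must show that it fails otherwise. For a worst-case bound we could choose a convenient instance, say one in which all arms but one are identical. Here we have to take the instance as it comes.

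Our proof has two parts. First we show that a PFA has a total ``sensitivity budget'' of $2(S-1)$ to divide among the arms. This part uses the Markov chain tree theorem, which \citet{LR86} applied to finite-memory estimation and \citet{OH23} to the sensitivity of steady states. It also uses Foster's \citeyearpar{Foster49} identity for effective resistances, and the known technique of comparing a nonreversible chain with its symmetrization \citep{GL14,Cohen17}. The division of the budget may depend on the MAB being played, so all of it might go to whichever arm is best. The second and main part of the proof rules this out, using convexity and symmetry. Averaging over permutations and swapping the best arm with a rival are familiar from instance-wise bounds on sample complexity \citep{CL16,SJR17}, and we borrow both devices from there.

\section{BANDITS AND FINITE AUTOMATA}

Here we (1) recall the model, (2) define the number of states that an individual MAB requires, and (3) state our bounds on it.

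\subsection{THE MODEL}

We use the model of \citet{LH20}. An MAB is a vector $B=(\mu_1,\ldots,\mu_K)\in[0,1]^K$, with $K\ge2$. Each pull of arm $k$ independently gives reward 1 (a success) with probability $\mu_k$, and reward 0 otherwise. A PFA has a finite set $Q$ of states and an initial state $q_0$. In state $q$ it draws an arm $k$ from a distribution $\gamma(q)$, sees the reward $h$, and draws its next state from a distribution $\delta(q,(k,h))$. The regret $Reg(M,B,N)$ of a PFA $M$ is $N\max_k\mu_k$ minus its expected total reward in the first $N$ steps. Since the states form a finite Markov chain, $Reg(M,B,N)/N$ converges.

For a permutation $\sigma$, let $B^\sigma$ be the MAB in which arm $\sigma(k)$ has success probability $\mu_k$. As we always consider all permutations, we assume that $\mu_1\ge\cdots\ge\mu_K$.

\begin{definition}
$B$ is \emph{regular} if $1>\mu_1>\mu_2>0$. It is \emph{$c$-balanced} if $\frac1K\sum_k\mu_k\ge c\mu_1$.
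\end{definition}

Every MAB that is generic in the sense of Liu and Halpern is regular. Most are also balanced. Suppose that the probabilities are drawn independently and uniformly from an interval $[0,\alpha]$, as in their experiments. Then, by Hoeffding's inequality, $B$ is $\frac14$-balanced with probability at least $1-e^{-K/8}$.

\subsection{THE STATE COMPLEXITY OF AN MAB}

\begin{definition}
Let $R(M,B)=\max_\sigma\lim_{N\to\infty}Reg(M,B^\sigma,N)/N$. Let $R^*(S,B)$ be the infimum of $R(M,B)$ over PFAs with at most $S$ states. Let $S^*(B,\epsilon)$ be the least number of states of a PFA $M$ with $R(M,B)\le\epsilon$.
\end{definition}

Fix a regular $B$. For $i\le k$ with $\mu_k>0$, let
\[
a_{ik}=\ln\frac{\mu_i}{\mu_k},\qquad b_{ik}=\ln\frac{1-\mu_k}{1-\mu_i},\qquad d_{ik}=a_{ik}+b_{ik}.
\]
These are the integrals over $[\mu_k,\mu_i]$ of $1/\mu$, $1/(1-\mu)$, and $1/(\mu(1-\mu))$, respectively. Hence
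\begin{equation}\label{eq:ab}
a_{ik}\le(1-\mu_k)d_{ik},\qquad \mu_i-\mu_k\le b_{ik}\le\mu_id_{ik}.
\end{equation}
Write $d_j=d_{1j}$, $\Delta_j=\mu_1-\mu_j$, and $\Delta=\Delta_2$, and define
\[
F_m(x)=\sum_{j=2}^m\Delta_je^{-xd_j},
\]
where terms with $\mu_j=0$ are taken to be 0. For $0<\epsilon<\Delta$, let $L_B(\epsilon)$ be the unique $x>0$ with $F_K(x)=\epsilon$.

\subsection{HOW FAR FROM OPTIMAL A PFA MUST BE}

Our first theorem replaces $\epsilon_{M,B}$ by an explicit quantity, for every regular MAB.

\begin{theorem}\label{thm:lower}
If $B$ is regular and $M$ is a PFA with at most $S$ states, then
\begin{equation}\label{eq:main}
R(M,B)\ \ge\ \frac{\Delta F_m(x)}{\Delta+F_m(x)}\ \ge\ \frac{\Delta}{1+e^{xd_2}}
\end{equation}
for each of the following choices of $m$ and $x$.
\begin{itemize}
\item[(a)] For any $n\in\{2,\ldots,K\}$ with $\mu_n>0$, and with $\lambda=\mu_1/\mu_n$,
\[
m=\lfloor n/2\rfloor+1,\qquad x=\min\Big\{2,\ \frac{C\lambda(1+\ln\lambda)^4}{n}\Big\}\,S .
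\]
Here $C$ is an absolute constant; $C=13{,}000$ suffices.
\item[(b)] If $\mu_K>0$ and $d_K<1/25$,
\[
m=K,\qquad x=\frac{2\max\{\mu_1,1-\mu_K\}}{1-5\sqrt{d_K}}\cdot\frac SK .
\]
\end{itemize}
\end{theorem}

For balanced MABs, this bound is tight instance by instance.

\begin{theorem}\label{thm:instance}
For each $c\in(0,1)$ there is a $c'>0$ such that, for all $K$, all regular $c$-balanced $K$-armed MABs $B$, and all $0<\epsilon\le\Delta/4$,
\[
c'K\big(L_B(\epsilon)+1\big)\ \le\ S^*(B,\epsilon)\ \le\ K\big(L_B(\epsilon)+2\big)+1 .
\]
\end{theorem}

Let $E^-(B)$ and $E^+(B)$ be the lower and upper limits of $-\frac1S\ln R^*(S,B)$ as $S\to\infty$.

\begin{corollary}\label{cor:exp}
Every regular $B$ has $E^-(B)\ge d_2/K$. If $B$ is also $c$-balanced, then $E^+(B)\le C_cd_2/K$, where $C_c$ depends only on $c$. If all the $\mu_k$ are within $\eta$ of $1/2$, then $E^+(B)\le(1+O(\sqrt\eta))\,d_2/K$ as $\eta\to0$, uniformly in $K$ and $B$.
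\end{corollary}

It is worth seeing what the hypotheses do before we turn to the proofs. If $\mu_1=1$ or $\mu_2=0$, then zero regret is possible, for the reasons given by Liu and Halpern: we can stay with an arm until it fails, or settle on the first arm that succeeds. Balance plays a different role. It prevents the arms from sharing states. Proposition~\ref{prop:sharing} gives generic MABs with $\mu_1/\mu_K\le\lambda$ and $E^-(B)\ge\lambda d_2/(30K)$. So Theorem~\ref{thm:instance} is false without some such hypothesis, and the factor $\lambda$ in Theorem~\ref{thm:lower}(a) cannot be removed. On the other hand, we assume nothing about how the arms are spaced, and the probabilities may be arbitrarily close to 0 or 1.

\section{PROVING THE LOWER BOUND}

\subsection{A SENSITIVITY BUDGET}

Consider a strongly connected directed multigraph with no loops and with positive edge weights $w_e$. Let $Z_r(w)$ be the sum, over all spanning trees directed towards the vertex $r$, of the product of the weights in the tree. For an edge $e$ from $u$ to $v$, let $\chi_e=\one_u-\one_v$, where $\one_u$ is the unit vector at $u$. Let $G=\sum_{e=(u,v)}w_e\one_u\chi_e^\top$. We use two classical facts.
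\begin{itemize}
\item $Z_r(w)$ is the determinant of $G$ with row and column $r$ deleted \citep{Tutte48}.
\item If the weights give the off-diagonal transition probabilities of a Markov chain, then the stationary probability of $r$ is proportional to $Z_r(w)$ \citep[see][]{LR86}.
\end{itemize}

\begin{lemma}\label{lem:budget}
If the graph has $S$ vertices, then there are numbers $\ell_e\ge0$ with $\sum_e\ell_e=2(S-1)$ such that, for every vertex $r$ and all weights $w'_e=(1+s_e)w_e$ with $s_e\ge0$,
\[
\ln Z_r(w')-\ln Z_r(w)\le\sum_e\ell_es_e .
\]
\end{lemma}

\begin{proof}
The case $S=1$ is trivial. Multiplying the weights of all edges leaving a vertex by a positive constant does not change $Z_r(w')/Z_r(w)$. Take these constants to be the stationary probabilities of the continuous-time chain with rates $w$. We may then assume that the weight entering each vertex equals the weight leaving it. In that case,
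\[
U:=\tfrac12(G+G^\top)=\tfrac12\sum_ew_e\chi_e\chi_e^\top .
\]
Define $\ell_e=w_e\max_y(2\chi_e^\top y-y^\top Uy)$, which does not involve $r$. Adding a constant to all coordinates of $y$ does not affect the expression being maximized, so we may require $y_r=0$.

From now on, delete coordinate $r$ from all vectors and matrices. Since the graph is connected, $U$ is now positive definite, and $\ell_e=w_e\chi_e^\top U^{-1}\chi_e$. Thus $\sum_e\ell_e=\mathrm{tr}(U^{-1}\cdot2U)=2(S-1)$.

Let $P=\sum_es_ew_e\chi_e\chi_e^\top$. Then $G+P$ is the matrix of the graph with weights $w'$ to which we have added, for each $e$, an edge of weight $s_ew_e$ in the opposite direction. Adding edges can only add trees, so $Z_r(w')\le\det(G+P)$. Write $U^{-1/2}GU^{-1/2}=I+W$, where $W$ is skew-symmetric, and let $\tilde P=U^{-1/2}PU^{-1/2}$. Then
\[
Z_r(w')/Z_r(w)\le\det\big(I+(I+W)^{-1}\tilde P\big).
\]
We have $\|(I+W)^{-1}\|\le1$, because $\|(I+W)y\|^2=\|y\|^2+\|Wy\|^2$. Take an orthonormal eigenbasis of $\tilde P$, with eigenvalues $p_i\ge0$. In this basis, the $i$th column of the matrix above has norm at most $1+p_i$. By Hadamard's inequality, the determinant is at most $\prod_i(1+p_i)\le\exp(\mathrm{tr}\,\tilde P)=\exp(\sum_e\ell_es_e)$.
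\end{proof}

\subsection{FROM REGRET TO SENSITIVITY}

Fix $M$ and $B$ as in Theorem~\ref{thm:lower}. The chain of $M$ need not be irreducible, so we fix $\beta\in(0,1)$ and, after each step, send $M$ back to $q_0$ with probability $\beta$. On $B^\sigma$, the modified chain has stationary distribution
\[
\pi_\sigma(r)=\beta\sum_{t\ge0}(1-\beta)^t\Pr(\text{the original PFA is in state $r$ after $t$ steps}).
\]
Let $f_\sigma(k)=\sum_r\pi_\sigma(r)\gamma(r)(\sigma(k))$ be the frequency with which it plays the $k$th best arm, and let $R_\beta=\max_\sigma\sum_k\Delta_kf_\sigma(k)$. Ces\`aro convergence implies Abel convergence, so $R_\beta\to R(M,B)$ as $\beta\to0$. It therefore suffices to prove the first inequality in \eqref{eq:main} for $R_\beta$. (The second follows from $F_m\ge F_2$.) For fixed $\beta$, $R_\beta$ is continuous in $B$, and our bounds do not involve arms with $\mu_k=0$. So we may assume that $\mu_K>0$.

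We associate a graph with $M$. For states $u\ne v$, each arm $k$, and each reward $h$, there is an edge from $u$ to $v$ with \emph{label} $(k,h)$ and weight
\[
(1-\beta)\,\gamma(u)(k)\,\delta(u,(k,h))(v)\,\exp(z_{k,h}).
\]
Here $z=(z_1,\ldots,z_K)\in(\R^2)^K$ is a parameter, with $z_k=(z_{k,0},z_{k,1})$. There is also an unlabeled edge of weight $\beta$ from each $u\ne q_0$ to $q_0$. We discard edges of weight 0 and states that cannot be reached from $q_0$. What remains is strongly connected.

Let $\Phi_r(z)=\ln Z_r$ for these weights. This is the logarithm of a sum of exponentials of affine functions of $z$ with nonnegative slopes. So it is smooth, convex, and nondecreasing in each coordinate. Let permutations act by $(\sigma z)_{\sigma(k)}=z_k$, and let $z^B_k=(\ln(1-\mu_k),\ln\mu_k)$. Then $\pi_\sigma(r)$ is proportional to $\exp\Phi_r(\sigma z^B)$.

$M$ need not treat the arms symmetrically, and making it do so would cost states. We symmetrize the functions instead. For each map $\rho$ from permutations to states, let
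\[
\Psi_\rho(z)=\E_\sigma\,\Phi_{\rho(\sigma)}(\sigma z),
\]
where $\sigma$ is uniformly distributed. Let $\Fam$ be the finite set of all these functions, and let $T=2S$. Then:
\begin{itemize}
\item \emph{Convexity.} Each $\Psi\in\Fam$ is smooth, convex, and nondecreasing in each coordinate.
\item \emph{Symmetry.} If $\Psi\in\Fam$ and $\tau$ is a permutation, then $z\mapsto\Psi(\tau z)$ is in $\Fam$. Indeed, $\Psi_\rho(\tau z)=\Psi_{\rho'}(z)$, where $\rho'(\sigma)=\rho(\sigma\tau^{-1})$.
\item \emph{Budget.} For each $z$ there are $\ell_{k,h}(z)\ge0$ with sum at most $T$ such that, for all $\Psi\in\Fam$ and all vectors $u\ge0$,
\[
\Psi(z+u)-\Psi(z)\le\sum_{k,h}\ell_{k,h}(z)\,(e^{u_{k,h}}-1).
\]
To get $\ell_{k,h}(z)$, apply Lemma~\ref{lem:budget} at $\sigma z$, add up $\ell_e$ over the edges labeled $(\sigma(k),h)$, and average over $\sigma$.
\end{itemize}
In particular, $0\le\partial_{k,h}\Psi(z)\le\ell_{k,h}(z)$. Define the \emph{sensitivities}
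\[
g_{k,h}=\max_{\Psi\in\Fam}\partial_{k,h}\Psi(z^B),\qquad\text{so that}\quad\sum_{k,h}g_{k,h}\le T .
\]

Suppose that $i<k$ and that $\tau$ transposes $i$ and $k$. Then $z^B-\tau z^B$ equals $(-b_{ik},a_{ik})$ at arm $i$, equals $(b_{ik},-a_{ik})$ at arm $k$, and is 0 elsewhere. By convexity, for all $\Psi\in\Fam$,
\begin{equation}\label{eq:swap}
\Psi(z^B)-\Psi(\tau z^B)\le a_{ik}g_{i,1}+b_{ik}g_{k,0}-b_{ik}\,\partial_{i,0}\Psi(z^B).
\end{equation}

\begin{lemma}\label{lem:regret}
Let $Y_j=a_{1j}g_{1,1}+b_{1j}g_{j,0}$. If $Y_j\le xd_j$ for $2\le j\le m$, then $R_\beta\ge\Delta F_m(x)/(\Delta+F_m(x))$.
\end{lemma}

\begin{proof}
We may assume that $R_\beta<\Delta$. For every $\sigma$ we have $f_\sigma(1)\ge1-R_\beta/\Delta$. Fix $j$, let $\tau$ transpose 1 and $j$, and let
\[
X(\sigma)=\max_r\big[\Phi_r(\sigma z^B)-\Phi_r(\sigma\tau z^B)\big].
\]
Taking $\rho(\sigma)$ to be a maximizing $r$ and applying \eqref{eq:swap} to $\Psi_\rho$, we get $\E_\sigma X(\sigma)\le Y_j$. For all states $r$ and $r'$,
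\[
\pi_\sigma(r)\,\pi_{\sigma\tau}(r')\le e^{X(\sigma)+X(\sigma\tau)}\,\pi_{\sigma\tau}(r)\,\pi_\sigma(r'),
\]
since the normalizing constants on the two sides are the same. Multiply by $\gamma(r)(\sigma(1))\,\gamma(r')(\sigma(j))$ and sum over $r$ and $r'$. This gives
\[
f_\sigma(1)f_{\sigma\tau}(1)\le e^{X(\sigma)+X(\sigma\tau)}f_{\sigma\tau}(j)f_\sigma(j).
\]
By the inequality of arithmetic and geometric means,
\[
\tfrac12\big(f_\sigma(j)+f_{\sigma\tau}(j)\big)\ge(1-R_\beta/\Delta)\,e^{-(X(\sigma)+X(\sigma\tau))/2}.
\]
Averaging over $\sigma$ and using Jensen's inequality, $\E_\sigma f_\sigma(j)\ge(1-R_\beta/\Delta)e^{-Y_j}$. Hence $R_\beta\ge\sum_j\Delta_j\E_\sigma f_\sigma(j)\ge(1-R_\beta/\Delta)F_m(x)$, which rearranges to the claim.
\end{proof}

\subsection{THE BEST ARM GETS ONLY ITS SHARE}

The average sensitivity is $O(S/K)$, but Lemma~\ref{lem:regret} needs a bound for particular arms. The idea is to move the arm of interest to a point that is close to many other arms, and swap it with one of them that has a small budget. The swap itself changes $\Psi$ by an amount that depends on the very quantity we are trying to bound. But because the two arms are close, that quantity reappears with a coefficient less than 1, and we can solve for it.

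Write $\one=(1,1)$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:share}
Let $i$ be an arm, and let $J$ be a nonempty set of other arms. Suppose that $y\in\R^2$, $0<\eta\le1/4$, and $D^+,D^-\ge0$ are such that, for all $k\in J$,
\[
\|z^B_k-y\|_\infty\le\eta\qquad\text{and}\qquad -D^-\one\le z^B_i-z^B_k\le D^+\one .
\]
Then
\[
g_{i,1}\le\frac T{|J|}\Big(6+D^-+e^{(D^++1)/(1-\eta)}\Big).
\]
\end{lemma}

\begin{proof}
Let $z^\circ$ be $z^B$ with its $i$th pair replaced by $y$. Choose $k\in J$ with $\ell:=\ell_{k,0}(z^\circ)+\ell_{k,1}(z^\circ)\le T/|J|$, and let $y'=z^B_k$. For $\Psi\in\Fam$, let $\psi(u,v)$ be the value of $\Psi$ when the $i$th pair is $u$, the $k$th pair is $v$, and the others are as in $z^B$. By symmetry, the set of these functions $\psi$ is closed under exchanging the two arguments. Let
\[
H=\max_\psi\big[\psi(y+\one,y')-\psi(y,y')\big]\ge0 .
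\]

Suppose that $v\le y'+s\one$ and $v'\ge y'-s'\one$, where $s,s'\ge0$. Then
\[
(y',v)\le\eta\,(y+\one,\,y')+(1-\eta)\Big(y,\ y'+\frac{s}{1-\eta}\one\Big).
\]
Monotonicity, convexity, and the budget at $z^\circ$ therefore give
\[
\psi(y',v)-\psi(y,y')\le\eta H+\ell e^{s/(1-\eta)} .
\]
Next, $(y',v')\ge(y-\eta\one,\,y'-s'\one)$. At $(y,y')$, the derivative of $\psi$ in the direction $(\one,0)$ is at most $H$, and its derivative in the direction $(0,\one)$ is at most $\ell$. Since $\psi$ lies above its tangent plane,
\[
\psi(y',v')-\psi(y,y')\ge-\eta H-\ell s' .
\]
Subtract these inequalities and exchange the arguments. For every $\psi$, we get
\begin{equation}\label{eq:self}
\psi(v,y')-\psi(v',y')\le H/2+\ell\big(e^{s/(1-\eta)}+s'\big).
\end{equation}

We apply \eqref{eq:self} twice. With $v=y+\one$, $v'=y$, $s=5/4$, and $s'=1/4$, it gives $H\le H/2+\ell(e^{5/3}+1/4)$. So $H\le12\ell$. With $v=z^B_i+\one$, $v'=z^B_i$, $s=D^++1$, and $s'=D^-$, it then gives
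\[
\partial_{i,1}\Psi(z^B)\le\psi(z^B_i+\one,y')-\psi(z^B_i,y')\le\ell\Big(6+D^-+e^{(D^++1)/(1-\eta)}\Big).\qedhere
\]
\end{proof}

When the probabilities are close to 1, the points $z^B_k$ can be far apart, and Lemma~\ref{lem:share} becomes weak. Step 2 below shows that this does not matter, because successes then carry little information. Failures are handled separately, in Step 3.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
By Lemma~\ref{lem:regret}, we must show that $Y_j\le xd_j$ for $2\le j\le m$. Clearly $Y_j\le Td_j=2Sd_j$, which suffices if $n<8$. So suppose that $n\ge8$. Split $\{m+1,\ldots,n\}$ into an initial segment $I_1$ and a final segment $I_2$, each of size at least $\lfloor(n-m)/2\rfloor\ge n/4-1\ge n/8$. Let $\Lambda=1+\ln\lambda$ and $t_k=-\ln(1-\mu_k)$.

\emph{Step 1: finding many close arms.} Let $i<k\le\max I_1$. For $l\in I_2$, the number $d_l$ lies in the interval $[d_k,d_n]$, whose length is $d_{kn}\le\ln\lambda+t_k\le\Lambda(1+t_k)$. Let $\eta=1/(4\Lambda)$. We can cover this interval by at most $5\Lambda^2(1+t_k)$ intervals of length $\eta$. One of them contains $d_l$ for all $l$ in a set $J\subseteq I_2$ with
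\[
|J|\ge\frac n{40\Lambda^2(1+t_k)} .
\]
Since $\|z^B_l-z^B_{l'}\|_1=|d_l-d_{l'}|$, we can apply Lemma~\ref{lem:share} with $y=z^B_l$ for some $l\in J$, with $D^+=\ln(\mu_i/\mu_n)$, and with $D^-=t_i$. As $D^++1\le\Lambda$, we have $(D^++1)/(1-\eta)\le D^++4/3$. Since $e^{4/3}<4$,
\begin{equation}\label{eq:step1}
g_{i,1}\le\frac T{|J|}\Big(6+t_i+4\frac{\mu_i}{\mu_n}\Big)\le400\,\Lambda^2\,\frac{\mu_i}{\mu_n}\,(1+t_i)(1+t_k)\,\frac Tn .
\end{equation}

\emph{Step 2: successes.} Write $a,b,d$ for $a_{ik},b_{ik},d_{ik}$. Since $t_i=t_k+b$,
\[
a(1+t_i)(1+t_k)=a(1+t_k)^2+ab(1+t_k).
\]
By \eqref{eq:ab}, the first term is at most $e^{-t_k}(1+t_k)^2d\le2d$. For the second, note that $a\le\ln(1/\mu_k)\le(1-\mu_k)/\mu_k$ and $t_k\le\mu_k/(1-\mu_k)$. So $at_k\le1$, and $a(1+t_k)\le\Lambda$. The sum of the two terms is thus at most $3\Lambda d$. Now \eqref{eq:step1} gives
\begin{equation}\label{eq:success}
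a_{ik}\,g_{i,1}\le1200\,\Lambda^3\,\frac{\mu_i}{\mu_n}\,\frac Tn\,d_{ik}\qquad\text{for all }i<k\le\max I_1 .
\end{equation}

\emph{Step 3: failures.} Let $2\le j\le m$, and choose $k\in I_1$ with $g_{k,0}\le T/|I_1|\le8T/n$. We claim that
\begin{equation}\label{eq:failure}
g_{j,0}\le\Big(16+\frac{4800\,\Lambda^4}{\mu_n}\Big)\frac Tn .
\end{equation}
If $\mu_j=\mu_k$, then $g_{j,0}=g_{k,0}$ by symmetry, and we are done. Otherwise, let $\tau$ transpose $j$ and $k$, and now write $a,b,d$ for $a_{jk},b_{jk},d_{jk}$. Apply \eqref{eq:swap} to a function $\Psi$ that attains $g_{j,0}$, apply it again to $z\mapsto\Psi(\tau z)$, and add. The left-hand sides cancel, so
\[
b\,g_{j,0}\le2b\,g_{k,0}+2a\,g_{j,1}.
\]
By \eqref{eq:ab}, $b\ge\mu_j(1-e^{-a})\ge\mu_ja/(1+a)$. Hence $d/b\le1+(1+a)/\mu_j\le2\Lambda/\mu_j$. Dividing the last display by $b$ and using \eqref{eq:success} for the pair $j<k$ proves \eqref{eq:failure}.

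Finally, use \eqref{eq:success} for the pair $1<j$, and use \eqref{eq:failure} together with $b_{1j}\le\mu_1d_j$. We get
\[
Y_j\le\big(1200\lambda\Lambda^3+16+4800\lambda\Lambda^4\big)\frac Tn\,d_j\le13{,}000\,\lambda\Lambda^4\,\frac Sn\,d_j.\qedhere
\]
\end{proof}

\subsection{CLOSELY SPACED ARMS}

If all the arms are close together, there is no need to move any of them first, and the swapping argument loses almost nothing.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Write $z=z^B$ and $s=\sqrt{d_K}<1/5$. Let $\one_{k,h}$ be the unit vector in coordinate $(k,h)$. For $h\in\{0,1\}$, let
\[
H_h=\max_j\max_{\Psi\in\Fam}\frac{\Psi(z+s\one_{j,h})-\Psi(z)}s ,
\]
and let $H=H_0+H_1$. By convexity, $g_{j,h}\le H_h$ for all $j$.

Fix $j$, $k$, and $h$, and let $\tau$ transpose $j$ and $k$ (so $\tau$ is the identity if $j=k$). The positive and negative parts of $\tau z-z$ each have 1-norm $|d_j-d_k|\le s^2$. Let $u$ be the positive part. The point $z+u+s\one_{k,h}$ is a convex combination of the following points:
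\begin{itemize}
\item $z+\frac s{1-s}\one_{k,h}$, with weight $1-s$;
\item $z+s\one_{i,h'}$, with weight $u_{i,h'}/s$, for each coordinate $(i,h')$;
\item $z$, with weight $s-\|u\|_1/s\ge0$.
\end{itemize}
Using $e^t-1\le t(1+t)$ for $t=s/(1-s)\le1$, we get, for every $\Psi\in\Fam$,
\[
\Psi(\tau z+s\one_{k,h})-\Psi(z)\le\frac s{1-s}\,\ell_{k,h}(z)+s^2H .
\]
The tangent plane at $z$ gives $\Psi(\tau z)-\Psi(z)\ge-s^2H$. Subtract, and note that $\tau z+s\one_{k,h}=\tau(z+s\one_{j,h})$. By symmetry, and since $j$ was arbitrary,
\[
H_h\le\frac{\ell_{k,h}(z)}{1-s}+2sH\qquad\text{for all $k$ and $h$.}
\]
Summing over $h$ and averaging over $k$ gives $H\le T/(K(1-s))+4sH$. So $H\le T/(K(1-5s))$. By \eqref{eq:ab}, $Y_j\le\max\{\mu_1,1-\mu_K\}\,Hd_j\le xd_j$ for all $j$, and Lemma~\ref{lem:regret} completes the proof.
\end{proof}

\section{AN INSTANCE-OPTIMAL FAMILY OF PFAS}

We now match the lower bound for balanced MABs, and then show what goes wrong for unbalanced ones.

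\subsection{A FIXED ASPIRATION LEVEL}

The aspiration-level protocol of \citet{LH20} is based on satisficing \citep{Simon56}. It uses a counter to compare the current arm with a virtual arm whose success probability is $p$. It accepts the arm if the counter gets high enough, and it lowers $p$ when all arms have been rejected. We keep their counter, but never lower $p$, and we choose the next arm at random.

The PFA $M_{K,L,p}$, where $L\ge1$ is an integer and $0<p<1$, has $K(L+1)+1$ states.
\begin{itemize}
\item There are states $(k,i)$ for $1\le k\le K$ and $1\le i\le L+1$. In state $(k,i)$, arm $k$ is played.
\item A \emph{trial} starts in state $(k,1)$, with $k$ chosen uniformly. There is also an initial state, which plays arm 1 once and then starts a trial.
\item If $i\le L$, a success raises $i$ by 1 with probability $1-p$, and a failure lowers $i$ by 1 with probability $p$. Otherwise $i$ is unchanged. If $i$ would become 0, a new trial starts.
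\item The states $(k,L+1)$ are absorbing.
\end{itemize}

\begin{proposition}\label{prop:upper}
If $B$ is regular and $p>\mu_1$, then
\[
R(M_{K,L,p},B)\le\frac{p(1-\mu_1)}{p-\mu_1}\,F_K(L).
\]
\end{proposition}

\begin{proof}
An arm with $\mu_k=0$ is never accepted. For the other arms, let $r_k=p(1-\mu_k)/((1-p)\mu_k)$. Then $r_1>1$ and $r_k=r_1e^{d_k}$. By the gambler's ruin formula, a trial of the $k$th best arm ends in acceptance with probability $\alpha_k=1/(1+r_k+\cdots+r_k^L)$. Some arm is eventually accepted, and it is the $j$th best with probability
\[
\frac{\alpha_j}{\sum_k\alpha_k}\le\frac{\alpha_j}{\alpha_1}\le\frac{r_1^L}{(1-1/r_1)\,r_j^L}=\frac{p(1-\mu_1)}{p-\mu_1}\,e^{-Ld_j}.
\]
This holds for every permutation of $B$. Now multiply by $\Delta_j$ and sum.
\end{proof}

The factor in front of $F_K(L)$ tends to 1 as $p\to1$. In particular, the sequence $M_{K,L,L/(L+1)}$, which does not depend on $B$, has regret at most $(1+o(1))F_K(L)$ as $L\to\infty$, on every regular $B$.

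\subsection{MATCHING THE BOUNDS}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
For the upper bound, let $L=\lfloor L_B(\epsilon)\rfloor+1$. Then $F_K(L)<\epsilon$, so $R(M_{K,L,p},B)\le\epsilon$ for $p$ close enough to 1.

For the lower bound, suppose that $M$ has $S$ states and that $R(M,B)\le\epsilon\le\Delta/4$. Each arm is the best one in some permutation of $B$, and is then played with long-run frequency at least $3/4$. So each arm has a state that plays it with probability at least $3/4$. Thus $S\ge K$.

Since $B$ is $c$-balanced, at least $cK/2$ arms have $\mu_k\ge c\mu_1/2$. If there are at least two such arms, let $n$ be their number, so that $\lambda\le2/c$. Otherwise $K\le2/c$, and we let $n=2$. In both cases, the values in Theorem~\ref{thm:lower}(a) satisfy
\begin{equation}\label{eq:bal}
x\le C_cS/K\qquad\text{and}\qquad m-1\ge n/3\ge cK/6,
\end{equation}
where $C_c$ depends only on $c$. That theorem gives $F_m(x)\le\epsilon/(1-\epsilon/\Delta)\le4\epsilon/3\le\Delta/3$. In particular, $e^{-xd_2}\le1/3$, and so $xd_2\ge1$.

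It remains to pass from $F_m$ to $F_K$. For $\mu_j>0$ we have $\Delta_j=(1-\mu_1)\mu_j(e^{d_j}-1)$. So the $j$th term of $F_K(x+1)$ is
\[
(1-\mu_1)\,\mu_j\,(1-e^{-d_j})\,e^{-xd_j}.
\]
The logarithmic derivative of $(1-e^{-d})e^{-xd}$ with respect to $d$ is $1/(e^d-1)-x\le1/d-x$, which is at most 0 for $d\ge d_2$. The terms are therefore nonincreasing in $j$, and
\[
F_K(x+1)\le\frac{K-1}{m-1}\,F_m(x+1)\le\frac{8\epsilon}c .
\]
Adding $x$ to the argument of $F_K$ divides its value by at least 3. Hence $L_B(\epsilon)\le1+x(1+\lceil\log_3(8/c)\rceil)$. Together with \eqref{eq:bal} and $K\le S$, this gives
\[
K\big(L_B(\epsilon)+1\big)\le\big(2+C_c(1+\lceil\log_3(8/c)\rceil)\big)S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The bound on $E^-$ follows from Proposition~\ref{prop:upper} with $L=\lfloor(S-1)/K\rfloor-1$, since $F_K(L)\le Ke^{-Ld_2}$. By \eqref{eq:main}, $E^+(B)\le d_2\,x/S$, where $x/S$ does not depend on $S$. For balanced $B$, use \eqref{eq:bal}. If all the $\mu_k$ are within $\eta$ of $1/2$, then $d_K=O(\eta)$ and $2\max\{\mu_1,1-\mu_K\}\le1+2\eta$, so we can use Theorem~\ref{thm:lower}(b).
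\end{proof}

\subsection{WHEN KNOWING THE ODDS DOES HELP}

If most arms rarely pay, then pooling a good arm with several of them dilutes it only by a constant factor. A whole group of arms can then share one counter.

\begin{proposition}\label{prop:sharing}
Let $K=\lambda\nu$, where $2\le\lambda\le\nu$ are integers, and let $0<\Delta\le1/(2K^2)$. Suppose that $\mu_1=1/2$, that $\mu_2=1/2-\Delta$, and that $\mu_3,\ldots,\mu_K$ lie in $[1/(2\lambda),(1+\Delta)/(2\lambda)]$. Then $E^-(B)\ge\lambda d_2/(30K)$.
\end{proposition}

\begin{proof}
Identify the arms with pairs $(u,v)\in\mathbb Z_\nu\times\{0,\ldots,\lambda-1\}$. Partition them once according to $u$, and once according to $u+v\bmod\nu$. Each partition has $\nu$ groups of size $\lambda$, and any two arms are separated by at least one of the partitions.

A \emph{test} is a sequence of pulls, each of an arm drawn from a prescribed distribution. It is passed if all the pulls succeed. Given a list of tests, a \emph{selector} runs a uniformly chosen test, starts again with a fresh choice at the first failure, and stops when a test is passed. It needs one state for each position in each test. It selects each test with probability proportional to the probability of passing that test.

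Given $L$, let $N=\lceil\Delta L\rceil$. Our PFA runs three selectors in turn.
\begin{enumerate}
\item The first has a test for each pair of arms, which pulls each of the two arms $N$ times. The PFA then chooses a partition that separates the selected pair, and forgets the pair.
\item The second has a test for each group of that partition, which pulls $L$ independent, uniformly chosen members of the group.
\item The third has a test for each arm in the selected group, which pulls that arm $N$ times. The selected arm is played forever.
\end{enumerate}
There are two copies of the second selector and $2\nu$ copies of the third. Counting an initial state and $K$ absorbing states, the number of states is
\[
K(K-1)N+2\nu L+2KN+K+1\le3\nu L+3K^2 .
\]

Since $\Delta\le1/32$, we have $\mu_3/\mu_2\le0.55<e^{-1/2}$. So the first selector misses the top two arms with probability at most $\binom K2e^{-N/2}$. Suppose that it finds them. The success probabilities in the group of the best arm sum to at least $w=1/2+(\lambda-1)/(2\lambda)$, and $w<1$. Those in any other group sum to at most $w-\Delta/2$. So the second selector picks a wrong group with probability at most $\nu(1-\Delta/2)^L$. If it picks the right group, the third selector errs with probability at most $\lambda e^{-N/2}$.

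On every permutation of $B$, the regret is therefore at most $K^2e^{-\Delta L/2}$. Letting $L\to\infty$, we get $E^-(B)\ge\Delta/(6\nu)=\lambda\Delta/(6K)$. Finally, $d_2\le\Delta/(\mu_2(1-\mu_2))\le5\Delta$.
\end{proof}

These MABs are generic whenever $\mu_3,\ldots,\mu_K$ are distinct. For them, Theorem~\ref{thm:lower}(a) with $n=K$ gives $E^+(B)\le C\lambda(1+\ln\lambda)^4d_2/K$. So the two bounds differ by a factor of only $O((1+\ln\lambda)^4)$.

\section{DISCUSSION}

We have determined, up to a constant factor, how many states each regular balanced MAB requires. The answer supports the view that satisficing is a rational response to limited memory, and in a strong sense. An agent who tries one arm at a time, holds it to a high standard, and is quick to give up on it uses memory nearly as well as any automaton built for the particular casino. This can fail when the average arm pays much less than the best one, since it may then be better to evaluate arms in groups.

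Several questions remain open. We have not tried to optimize the constant in Theorem~\ref{thm:lower}(a), and our bounds on the exponent coincide only in the limit where the probabilities approach $1/2$. For unbalanced MABs, our lower bound is nearly attained by one family of examples, but we do not have a characterization of every instance. Theorem~\ref{thm:instance} also requires $\epsilon\le\Delta/4$. For larger $\epsilon$, several arms may be good enough, and a PFA might exploit the choice. Finally, we have considered only long-run regret. Our protocol can take time exponential in $L$ to accept an arm, and it would be interesting to know the instance-wise tradeoff between memory and time.

\end{document}
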